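# SUPERVISION BUDGETS FOR ARBITRARY ROUTING ENVELOPES: EXACT ALLOCATION AND THE VALUE OF ROUTER SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certificate for selective distillation must hold for every routing policy that its envelopes allow. With two actions, a biased base interval, and a teacher interval containing 1/2, the best placement is known to be greedy and to leave routers unsupervised. Its budget exponent is an entropy. We treat any finite action set and any two convex envelopes that each contain a full-support law. We first give a necessary and sufficient condition for the greedy formula to be exact. We then determine the minimum budget up to a constant factor, whether or not that condition holds. Depending on the envelopes, router supervision saves a bounded, polynomial, stretched-exponential, or exponential factor in the routing depth. For Kullback–Leibler balls around a base with three distinct action probabilities, the greedy formula understates the budget by a positive power of the depth. For logit boxes this power can be arbitrarily large, and for other envelopes the discrepancy is not a power at all.

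## 1 INTRODUCTION

A teacher label can make a hazard less dangerous, or it can constrain a decision that leads to the hazard. A limited budget has to be divided between these uses. The division is difficult because a certificate lets every routing decision react to the history and steer toward the least protected branches.

Anonymous (2027, Theorem 1) solves this problem for $m$ binary routing decisions. There, an unselected router takes action 1 with probability in $[\ell,r]$, where $1/2<\ell<1$, and a selected router's interval contains $1/2$. No router then needs a label, and the optimum collects the largest marginal gains under the stationary router $\ell$. A fixed fractional risk reduction costs $2^{mh_2(\ell)+o(m)}$ labels, where $h_2$ is binary entropy.

Two restrictions limit that result. A teacher may be more decisive than its base, so its envelope need not contain the uniform law. A token policy also has more than two actions. It can then move along the boundary of its envelope and change the spread of its log-probabilities while giving up almost no entropy.

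We remove both restrictions in three steps. First, we characterize the pairs of envelopes for which greedy, router-free allocation is exact. Second, our main result determines the logarithm of the budget to within $O(1)$ for every pair, with no smoothness, nesting, or ordering assumption. This also determines the value of router supervision. Third, we evaluate the budget for Kullback–Leibler (KL) balls, polytopes, and logit boxes.

## 2 WHAT A PLACEMENT CERTIFIES

Let $\mathcal A$ have $d\ge2$ actions. Strings of length less than $m$ are *routers*. Each $\mathbf x\in\mathcal A^m$ leads to its own copy of a hazard with $k$ gates. A placement $M$ selects some routers and $n_{\mathbf x}\in\{0,\dots,k\}$ gates in each copy. Its cost $|M|$ counts selected routers and gates.

Selecting $j$ gates removes a fraction $g(j)$ of a copy's removable risk. The *profile* $g$ is nondecreasing, with $g(0)=0$ and $g(k)=1$.

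An unselected router uses any law in $P_0$, and a selected router any law in $P_1$. These *envelopes* are compact convex sets of laws on $\mathcal A$, each containing at least one full-support law. The certified gain $\mathcal G(M)$ is the minimum of $\mathbb E\,g(n_{\mathbf x})$ over all such history-dependent policies. If the root has envelope $P_i$ and its subtrees have placements $M_a$, robust backward induction (Iyengar, 2005) gives

$$\mathcal G(M)=\min_{q\in P_i}\sum_a q_a\,\mathcal G(M_a).\tag{1}$$

For $\beta\in(0,1)$, let $B_m(\beta)$ be the least cost of a placement with $\mathcal G(M)\ge\beta$. Let $B_m^0(\beta)$ be the least cost when no router may be selected.

The model of Anonymous (2027) has $d=2$, gate caps $0<u<v\le1$, and the concave profile $g(j)=(1-(u/v)^j)/(1-(u/v)^k)$. Its risk certificate is $v^k-(v^k-u^k)\mathcal G(M)$.

Logarithms are natural, $H$ is entropy, and $D$ is KL divergence. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Let $p_i$ maximize $H$ on $P_i$. It has full support (Appendix B.1), and we put

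$$h_i=H(p_i),\qquad Y_i(a)=-\log p_i(a)-h_i,\qquad V_i=\mathbb E_{p_i}Y_i^2,\qquad T_i=\mathbb E_{p_i}Y_i^3.$$

## 3 GENERAL ENVELOPES AND ADAPTIVE ROUTING

For a full-support $p\in P_0$, let $\Gamma_m(B)$ be the sum of the $B$ largest gains

$$p^{\otimes m}(\mathbf x)\,\big(g(j)-g(j-1)\big),\qquad \mathbf x\in\mathcal A^m,\ 1\le j\le k,$$

with the list padded by zeros. Write $p_{(1)}\ge\dots\ge p_{(d)}$ for the ordered entries of $p$. A law is *majorized* by $p$ if it is a convex combination of permutations of $p$.

**Theorem 1 (When greedy allocation is exact).** *The following are equivalent.*

1. *For every depth $m$, concave profile $g$, and integer budget $B\ge0$, some optimal placement selects no router, and*
$$\max_{|M|\le B}\mathcal G(M)=\Gamma_m(B).\tag{2}$$
2. *Both of these conditions hold:*
   - *(a) for each $j\le d$ there is a set $S_j$ of $j$ actions with $q(S_j)\ge p_{(1)}+\dots+p_{(j)}$ for all $q\in P_0$;*
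   - *(b) some law in $P_1$ is majorized by $p$.*

**Key argument.** Under (b), either envelope contains an average of permutations of $p$, so no placement beats $\Gamma_m$. The greedy budgets of the $d$ subtrees can be arranged so that their upper level sets are among the $S_j$. Condition (a) then makes $p$ a worst response at the root. If either condition fails, a depth-one problem is a counterexample. Appendix A contains the proof. □

Grouping strings by their action counts evaluates (2) from $k\binom{m+d-1}{d-1}$ gain types. For $P_0=[\ell,r]$ with $\ell>1/2$, condition (a) holds at $p=(1-\ell,\ell)$. Condition (b) asks only that the teacher interval meet $[1-\ell,\ell]$. The earlier theorem is the case where that interval contains $1/2$.

For general envelopes we need one more quantity:

$$\psi_i(\lambda)=\max_{q\in P_i}\Big\{H(q)-h_i+\frac\lambda2\big(\mathbb E_qY_i^2-V_i\big)\Big\}.\tag{3}$$

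It measures how profitably a router can trade entropy for a change in variance.

Let $h=\min(h_0,h_1)$ and $I=\{i:h_i=h\}$. If $h<\log d$, then $V_i>0$ for $i\in I$. In that case set $\sigma_+^2=\min_{i\in I}V_i$ and $\sigma_-^2=\max_{i\in I}V_i$. Let $\sigma(x)$ equal $\sigma_+$ for $x\ge0$ and $\sigma_-$ for $x<0$. Define

$$I(x)=\{i\in I:V_i=\sigma(x)^2\},\qquad \rho(x)=\frac{2\varphi(x/\sigma(x))}{\sigma_++\sigma_-},\qquad\Psi(x)=\int_{-\infty}^x\rho.\tag{4}$$

Finally, let the random variable $X$ equal $\pm\sigma_\pm|Z|$, with the sign chosen independently with probability $\omega_\pm=\sigma_\mp/(\sigma_++\sigma_-)$.

**Theorem 2 (The budget up to a constant factor).** *Fix any envelopes $P_0,P_1$, any profile $g$, and $\beta\in(0,1)$. If $h=\log d$, then $\beta d^m\le B_m(\beta)\le kd^m$. Otherwise, as $m\to\infty$,*

$$\log B_m(\beta)=mh+\sqrt m\,\Psi^{-1}(\beta)-\tfrac12\log m+\Lambda(m)+O(1),\tag{5}$$

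*where*

$$\Lambda(m)=\int_1^m\mathbb E\min_{i\in I(X)}\Big\{\psi_i\Big(\frac{X}{V_i\sqrt t}\Big)+\frac{T_i(X^2-V_i)}{6V_i^2\,t}\Big\}\,dt.\tag{6}$$

*Moreover $\Lambda(m)=O(\log m)$. The implied constants depend only on $P_0,P_1,k,\beta$.*

**Key argument.** At each router the planner chooses an envelope and splits its budget among the children. The routing policy then responds. With $n$ decisions left, write the budget as $e^{nh+s}$. The planner uses an envelope of least entropy. If the entropies tie, it prefers low variance when $s$ is positive and high variance when $s$ is negative.

The routing policy has the opposite preference. By moving within its envelope, it costs the planner about $\psi_i(s/(nV_i))$ in log-budget. This cost is $O(1/n)$ on the relevant paths, so its sum over all depths can diverge. Appendix B makes this rigorous with upper and lower comparison functions for the recursion whose centers stay a bounded distance apart. It also shows that paying for selected routers changes only the constant. □

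**Corollary 3 (Distinct entropies).** *Suppose $h<\log d$, and either $h_0\ne h_1$ or $P_0=P_1$. Let $p,V,\psi$ belong to an envelope of entropy $h$. Then*

$$B_m(\beta)=\Theta\Big(\frac{e^{mh+\sqrt{mV}\,\Phi^{-1}(\beta)+\Lambda_*(m)}}{\sqrt m}\Big),\qquad\Lambda_*(m)=\frac1V\int_{m^{-1/2}}^1\frac{\psi(\lambda)+\psi(-\lambda)}{\lambda^3}\,d\lambda.\tag{7}$$

*For a concave profile, $B_m(\beta)$ is $\Theta(e^{\Lambda_*(m)})$ times the budget predicted by the greedy formula with weights $p^{\otimes m}$.*

Thus the greedy prediction has the right order exactly when the integral in (7) converges at zero.

**Corollary 4 (What router supervision saves).** *Suppose $h<\log d$. The ratio $B_m^0(\beta)/B_m(\beta)$ is as follows.*

| Envelopes | Ratio |
|---|---|
| $h_0<h_1$ | $\Theta(1)$ |
| $h_0=h_1$, $V_0=V_1$ | $m^{O(1)}$, and arbitrarily large powers occur |
| $h_0=h_1$, $V_0\ne V_1$ | $e^{\Theta(\sqrt m)}$ |
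| $h_0>h_1$ | $e^{(h_0-h_1)m+O(\sqrt m)}$ |

## 4 EVALUATING THE BUDGET FOR COMMON ENVELOPES

We now compute $\Lambda_*$ for an envelope $P$ that excludes the uniform law. We drop the index $i$. Norms and projections are in $L^2(p)$.

**Proposition 5 (Envelope geometry).**

*(a) Let $P=\{q:D(q\|b)\le r\}$, where $b$ has full support and $0<r<D(\mathrm{unif}\|b)$. Then $p\propto b^\vartheta$, where $\vartheta\in(0,1)$ solves $D(p\|b)=r$. We have $\Lambda_*(m)=\gamma\log m+O(1)$ with*

$$\gamma=\frac{1-\vartheta}{8V}\Big(\mathbb E_pY^4-V^2-\frac{T^2}V\Big).$$

*This exponent is positive exactly when $b$ has at least three distinct entries.*

*(b) Let $P$ be a polytope, and let $\mathcal C$ be the cone generated by $\{q/p-1:q\in P,\ \mathbb E_qY=0\}$. Then $\Lambda_*(m)=\gamma\log m+O(1)$ with*

$$\gamma=\frac{\|\mathrm{proj}_{\mathcal C}(Y^2)\|^2+\|\mathrm{proj}_{\mathcal C}(-Y^2)\|^2}{16V}.$$

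*(c) For every integer $N\ge2$ and width $r>0$, some logit box $\{\mathrm{softmax}(\alpha+y):\|y\|_\infty\le r\}$ on $1+N+N^2$ actions has $\gamma=(\log N)^2/24$.*

*(d) Some envelope on three actions has $\Lambda_*(m)=\frac1{2V}\log\log m+O(1)$.*

Appendix C proves the proposition and both corollaries.

**Three examples.** With two actions, $\mathcal C=\{0\}$ and $\gamma=0$, in agreement with Theorem 1.

The base $(0.15,0.10,0.10,0.65)$ used in the experiments of Anonymous (2027) has three distinct entries. Give it a small KL ball, and let the teacher envelope contain the uniform law. This is the direct four-action version of the binary theorem. Router supervision still saves only a constant factor, but the greedy budget is too small by an unbounded factor, although the exponent is small.

With a vocabulary of 10,101 actions, part (c) gives an exponent of about $0.88$.

## 5 RELATED WORK

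The model, the binary allocation theorem, and the binary entropy law are due to Anonymous (2027). Our proof of Theorem 1 builds on that paper's exchange of isomorphic subtrees. Greedy allocation of concave gains is classical (Federgruen & Groenevelt, 1986). Condition (a) resembles the stochastic orderings that produce least favorable laws in robust testing (Huber & Strassen, 1973; Gül, 2026). Theorem 2 does not require such a law to exist.

When $P_0=P_1$ and $k=1$, the budget is the size of a fixed-length source code. For a known memoryless source, (5) with $\Lambda=0$ is the expansion of Strassen (1962); see also Kontoyiannis & Verdú (2014). Together with the binary allocation theorem, it already yields (7) in the original model. For adaptive sources, the maximum-entropy exponent goes back to Berger (1971) and the adversarial Stein lemma of Brandão et al. (2020). In much more general quantum settings, entropy accumulation gives remainders of order $\sqrt m$ (Dupuis & Fawzi, 2019), and the equipartition theorem of Fang et al. (2024) gives $O(m^{2/3}\log m)$. Theorem 2 has remainder $O(1)$ in the classical adaptive problem, and it also allows a costly choice of envelope at every history.

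Switching between high and low variance, and the resulting two-piece normal law, come from diffusion control (McNamara, 1983) and timid/bold feedback coding (Wagner et al., 2020). Mross et al. (2026) study related second-order questions for identification with feedback. Viewing a budget split as a bet follows Kelly (1956), and identity (8) underlies the maximum-entropy game of Topsøe (1979). Logarithmic corrections caused by adaptivity are familiar from martingale central limit theorems (Bolthausen, 1982).

Comparison with smooth sub- and supersolutions is standard for monotone schemes (Barles & Souganidis, 1991). It gives rates in Peng's nonlinear central limit theorem (Krylov, 2020). For that theorem, Song (2026) obtains the rate $(1+\log m)/\sqrt m$ for Lipschitz test functions. Our problem has two opposing controllers and discontinuous initial data, and it requires the value to within $O(m^{-1/2})$.

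## 6 DISCUSSION

The binary theorem combines two facts that separate in general. Router labels save at most a constant factor whenever the teacher envelope has the larger maximum entropy. A stationary worst router is a stronger property, and it already fails for KL balls on three actions.

**Practical steps.** Check the two conditions of Theorem 1, and use the greedy placement if they hold. Otherwise compare the maximum entropies, and then the variances, to decide whether routers deserve labels. Do not treat a budget computed from stationary weights as sufficient without evaluating (1).

Theorem 2 fixes the action set, envelopes, profile, and target while $m$ grows. Its constants are not explicit, and the asymptotic regime may begin late for narrow envelopes. The necessity of (b) in Theorem 1 uses general concave profiles, not only geometric ones. All results concern identical hazard copies, and they count certificate constraints, not training queries.

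## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A PROOF OF THE EXACT ALLOCATION THEOREM

### A.1 SUFFICIENCY

Each $\Gamma_m$ is nondecreasing and concave, with $\Gamma_m(0)=0$. Concavity of $g$ gives $\Gamma_0(B)=g(\min(B,k))$, which settles depth zero. Splitting the list of gains by first action gives

$$\Gamma_m(B)=\max\Big\{\sum_ap(a)\Gamma_{m-1}(B_a):\sum_aB_a=B\Big\}.$$

We induct on $m$. Take a placement of cost at most $B$, with subtree costs $B_a$. Its root envelope contains a convex combination of permutations of $p$: either $p\in P_0$, or the law in (b). By (1) and induction, its gain is at most $\sum_ap(\varsigma(a))\Gamma_{m-1}(B_a)$ for some permutation $\varsigma$. This is at most $\Gamma_m(B)$. The same argument applies if different selected routers have different envelopes satisfying (b).

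For attainment, choose a maximizing vector $(B_a)$ with least $\sum_aB_a^2$. Rearrange it so that $p(a)>p(b)$ implies $B_a\ge B_b$; this cannot lower the objective. If $p(a)=p(b)$, then $|B_a-B_b|\le1$. Otherwise, moving one unit from the larger budget to the smaller would preserve optimality, by concavity, and lower $\sum_aB_a^2$.

Each level set $\{a:B_a\ge t\}$, for integer $t\ge1$, now consists of most probable actions. It splits at most one class of equally probable actions, and each class is split by at most one level set. Since $p\in P_0$, each $S_j$ also consists of most probable actions. We may therefore permute budgets within classes so that every nonempty level set is some $S_j$.

Use optimal router-free placements in the subtrees and leave the root unselected. For $q\in P_0$,

$$\sum_aq_a\Gamma_{m-1}(B_a)=\sum_{t\ge1}\big(\Gamma_{m-1}(t)-\Gamma_{m-1}(t-1)\big)\,q\{a:B_a\ge t\}.$$

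By (a), this is minimized at $q=p$, where it equals $\Gamma_m(B)$.

### A.2 NECESSITY

Taking $m=k=1$ and $B=j$ in statement 1 gives (a).

Suppose (b) fails. Strict separation of compact convex sets gives a vector $y$ with

$$\min_{q\in P_1}\sum_aq_ay_a>\sum_jp_{(j)}y_{(j)},$$

where $y_{(1)}\ge\dots\ge y_{(d)}$. Add a constant to make $y$ positive, and put $y_{(d+1)}=0$.

For small $\mu>0$, build $g$ from blocks $b=d,d-1,\dots,1$, in that order. Block $b$ has $\lfloor p_{(b)}(y_{(b)}-y_{(b+1)})/\mu\rfloor$ increments of size $\mu/p_{(b)}$. The increments are nonincreasing, so $g$ is concave. We omit the normalization $g(k)=1$, which scales all gains equally.

At depth one, give the action of rank $j$ all blocks $b\ge j$, and call the total cost $B$. That copy gains $y_{(j)}+O(\mu)$. Every weighted increment taken is at least $\mu$, and every omitted one is at most $\mu$. Hence

$$\Gamma_1(B+1)=\sum_jp_{(j)}y_{(j)}+O(\mu).$$

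Now permute these allocations to match $y$ and select the root. The cost is $B+1$, and the gain is $\min_{q\in P_1}\sum_aq_ay_a+O(\mu)$. This contradicts (2) for small $\mu$. □

## B PROOF OF THE BUDGET THEOREM

If $h=\log d$, both envelopes contain the uniform law. Gain $\beta$ then requires touching at least $\beta d^m$ copies, and selecting every gate suffices. Assume from now on that $h<\log d$. Until the end of B.6, all constants depend only on the envelopes.

### B.1 THE ENTROPY DEFICIT

Fix one envelope and drop its index. If $p$ had a zero entry, the derivative of $H$ from $p$ toward a full-support member of $P$ would be $+\infty$. Thus $p$ has full support. First-order optimality gives $\mathbb E_qY\le0$ on $P$. With Pinsker's inequality,

$$J(q):=H(p)-H(q)=D(q\|p)-\mathbb E_qY,\qquad|\mathbb E_qY|\le J(q),\qquad\|q-p\|_1^2\le2J(q).\tag{8}$$

A maximizer $q_\lambda$ in (3) satisfies $0\le\psi(\lambda)\le-J(q_\lambda)+C|\lambda|\sqrt{J(q_\lambda)}$. Also $\psi$ is convex, being a maximum of affine functions. Hence, on all of $\mathbb R$,

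$$J(q_\lambda)\le C\lambda^2,\qquad0\le\psi(\lambda)\le C\lambda^2,\qquad|\psi'(\lambda)|\le C|\lambda|\ \text{ a.e.}\tag{9}$$

In particular $\Lambda(m)=O(\log m)$.

### B.2 ONE ROUTING STEP

Put $L=1+\max_{i,a}|\log p_i(a)|$. Let $\Pi_i$ be the set of laws $\pi$ with $|\log(\pi_a/p_i(a))|\le c_0$ for all $a$. Choose $c_0\in(0,1]$ so that every entry of every such law is at most some $\varrho<1$. Define

$$\mathcal T_if(s)=\sup_\pi\min_{q\in P_i}\sum_aq_af(s+h+\log\pi_a),$$

where $\pi$ ranges over full-support laws. Define $\mathcal T_i^\circ$ in the same way, with $\pi$ restricted to $\Pi_i$.

**Lemma 6.** *There is $\theta_0>0$ with the following property. Let $f$ have a locally Lipschitz derivative, with $f'>0$ and $|f''|\le f'/2$ a.e. on $[s-L,s+L]$. Suppose*

$$|f'(s+y)/f'(s)-1+\lambda y|\le\varepsilon\quad(|y|\le L),\qquad\theta:=|\lambda|+\varepsilon\le\theta_0.$$

*Then, for $i\in I$,*

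$$\mathcal T_i^\circ f(s)=\mathbb E_{p_i}f(s-Y_i)+f'(s)\Big[\tfrac12V_i\lambda^2-\psi_i(\lambda)+O(\theta^3+\theta\varepsilon)\Big].\tag{10}$$

*If $f'>0$ and $|f''|\le f'/2$ hold on $(-\infty,s+L]$, then (10) also holds for $\mathcal T_i$, and $\mathcal T_jf(s)\le\mathcal T_if(s)$ for $j\notin I$.*

*Proof.* Drop $i$ and normalize $s=0$, $f(0)=0$, $f'(0)=1$. On $[-L,L]$ we have $f(y)=y-\lambda y^2/2+f_1(y)$, with $|f_1'|\le\varepsilon$ and $|f_1|\le L\varepsilon$. Write

$$F(\pi,q)=\sum_aq_af(h+\log\pi_a)-\mathbb E_pf(-Y).$$

*A local expansion.* Let $q\in P$ have $J=J(q)\le J_0$, where $J_0>0$ is a small constant. Then $\pi^q=q+\lambda pY$ lies in $\Pi$. Put $\Delta=\sqrt J+|\lambda|$ and $\zeta=\log(\pi^q/p)$. Then $h+\log\pi^q=\zeta-Y$ and $\zeta=(q-p)/p+\lambda Y+O(\Delta^2)$. By (8),

$$\begin{aligned}
\mathbb E_q(\zeta-Y)&=J-D(q\|\pi^q)=J-\tfrac12V\lambda^2+O(\lambda^2\Delta),\\
\mathbb E_q(\zeta-Y)^2&=\mathbb E_qY^2-2\lambda V+O(\Delta^2),\\
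\mathbb E_qf_1(\zeta-Y)&=\mathbb E_pf_1(-Y)+O(\varepsilon\Delta).
\end{aligned}$$

The second line uses $|\mathbb E_qY|\le\Delta^2$. Therefore

$$F(\pi^q,q)=\tfrac12V\lambda^2+J-\tfrac\lambda2(\mathbb E_qY^2-V)+O(|\lambda|\Delta^2+\varepsilon\Delta).\tag{11}$$

*Lower bound.* Since $f''\le f'$, the function $F$ is concave in $\pi\in\Pi$. It is linear in $q$. For a continuous concave–convex function on compact convex sets, max-min equals min-max (Sion, 1958). So it suffices to answer each $q$ with some $\pi\in\Pi$. Fix a large constant $C_1$, and then take $\theta_0$ small.

- If $J\le C_1\theta^2$, then (11) and (3) give $F(\pi^q,q)\ge\frac12V\lambda^2-\psi(\lambda)-O(\theta^3+\theta\varepsilon)$.
- If $C_1\theta^2<J\le J_0$, then (11) gives $F(\pi^q,q)\ge\frac12V\lambda^2+J-C\theta\sqrt J\ge\frac12V\lambda^2$.
- If $J>J_0$, take $\pi=(1-c)p+cq$, which lies in $\Pi$ for a fixed small $c>0$. Concavity of the logarithm and $\mathbb E_qY\le0$ give $\mathbb E_q(h+\log\pi)\ge cJ_0$. Hence $F(\pi,q)\ge cJ_0-C\theta\ge\frac12V\lambda^2$.

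Since $\psi\ge0$, the lower bound follows.

*Upper bound.* The function $f'(y)e^{-y/2}$ is nonincreasing on the interval where the hypotheses hold. For $y,y'$ in that interval,

$$f(y')\le f(y)+2f'(y)\big(e^{(y'-y)/2}-1\big).$$

Fix $q$ and a reference law $\pi^*$, and put $b_a=q_af'(h+\log\pi_a^*)$. For every admissible $\pi$, Cauchy–Schwarz gives

$$F(\pi,q)-F(\pi^*,q)\le2\Big(\sum_a\frac{b_a^2}{\pi^*_a}\Big)^{1/2}-2\sum_ab_a\le\frac{\operatorname{Var}_{\pi^*}(b/\pi^*)}{\sum_ab_a}.\tag{12}$$

Here every $\pi\in\Pi$ is admissible. Under the half-line hypothesis every full-support $\pi$ is admissible, because $h+\log\pi_a\le L$.

Take $q=q_\lambda$ and $\pi^*=\pi^q$. By (9), $\Delta=O(|\lambda|)$, so $b/\pi^*=1+O(\lambda^2+\varepsilon)$. The right side of (12) is $O((\lambda^2+\varepsilon)^2)$. Together with (11), this proves the upper bound.

For $j\notin I$, apply (12) with $q=\pi^*=p_j$. It gives $\mathcal T_jf(0)\le h-h_j+O(\theta)$, whereas $\mathcal T_if(0)=O(\theta)$. □

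### B.3 CORRECTING THE POSITION-DEPENDENT TERM

Write $\tau=\log t$ and $\sigma=\sigma(x)$, and set

$$\delta=\tfrac1{100},\qquad\eta=\eta(\tau)=(1+e^\tau)^{-\delta}.$$

Call $\{|x|\le\sigma_-\eta\}$ the *strip*, and let $\mathbf 1_*$ be its indicator. For $i\in I$ put

$$U_i(\tau,x)=t\,\psi_i\Big(\frac x{\sigma^2\sqrt t}\Big)+\frac{T_i(x^2-\sigma^2)}{6\sigma^4}-\frac{V_ix^2}{2\sigma^4},\qquad U=\min_{i\in I(x)}U_i.$$

Since $\mathbb E[X^2/\sigma(X)^2]=1$,

$$\int_0^{\log m}\mathbb E\,U(\tau,X)\,d\tau=\Lambda(m)-\tfrac12\log m.\tag{13}$$

**Lemma 7.** *There is a smooth function $\bar U(\tau)=\mathbb E\,U(\tau,X)+O(\eta)$ with $|\bar U|+|\bar U'|\le C$. There is also a function $R(\tau,x)$, of class $C^1$ on $\mathbb R^2$ and smooth on each closed half-plane $\pm x\ge0$, such that*

$$R_\tau+\tfrac x2R_x-\tfrac{\sigma^2}2R_{xx}=\bar U-U+O\big(\eta(1+x^2)+\mathbf 1_*\big),\tag{14}$$

$$R,R_\tau,R_x,R_{xx}=O\big((1+|x|)^4\big),\qquad R_{\tau\tau},R_{\tau x},R_{xxx}=O\big(\eta^{-2}(1+|x|)^5\big).\tag{15}$$

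*Proof. Smoothing.* Let $G_\pm(\tau,z)=U(\tau,\pm\sigma_\pm|z|)$, extended continuously to $z=0$. By (9), these functions are locally Lipschitz on $\mathbb R^2$, with $|G_\pm|+|\nabla G_\pm|\le C(1+z^2)$.

Let $\xi_1,\xi_2$ be independent with a smooth even density supported in $[-1,1]$. Let $\chi$ be a smooth even cutoff, equal to zero on $[-\frac12,\frac12]$ and to one outside $[-1,1]$. Set

$$\tilde G_\pm(\tau,z)=\chi(z/\eta)\,\mathbb E\,G_\pm(\tau+\eta\xi_1,z+\eta\xi_2).$$

These functions are smooth and even in $z$. Every derivative of $\eta$ is $O(\eta)$, so the Lipschitz bound gives

$$|\tilde G_\pm|+|\partial_\tau\tilde G_\pm|\le C(1+z^2),\qquad|\tilde G_\pm-G_\pm|\le C\eta(1+z^2)+C\mathbf 1_{\{|z|\le\eta\}}.$$

Moving derivatives onto the smoothing density shows that derivatives of order $j$ are $O_j(\eta^{-j}(1+z^2))$.

Define $\bar U(\tau)=\mathbb E[(\omega_+\tilde G_++\omega_-\tilde G_-)(\tau,Z)]$, which has the stated properties. Put

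$$G_{\rm e}=\omega_+\tilde G_++\omega_-\tilde G_--\bar U,\qquad G_{\rm o}=\operatorname{sgn}(z)(\tilde G_+-\tilde G_-).$$

Both are smooth and have Gaussian mean zero for each $\tau$. The first is even in $z$ and the second is odd.

*Solving on the line.* Let $\mathcal O_rG(z)=\mathbb E\,G(e^{-r/2}z+\sqrt{1-e^{-r}}Z)$. This is the Ornstein–Uhlenbeck semigroup, with generator $\frac12(\partial_z^2-z\partial_z)$. Suppose $G$ has Gaussian mean zero and $|G|\le A(1+z^2)$. Then

$$|\partial_z\mathcal O_rG|\le\frac{CA(1+z^2)}{\sqrt{e^r-1}},\qquad|\mathcal O_rG|\le\frac{CA(1+|z|)^3}{\sqrt{e^r-1}}.$$

The first bound is Gaussian integration by parts. The second follows from the first because $\mathcal O_rG$ has Gaussian mean zero. Both are integrable over $r>0$.

For $G\in\{G_{\rm e},G_{\rm o}\}$ define

$$S(\tau,z)=-\int_0^\infty\mathcal O_r[G(\tau-r,\cdot)](z)\,dr.$$

The $\tau$-derivatives of $G$ also have mean zero. In addition, $\partial_z\mathcal O_r=e^{-r/2}\mathcal O_r\partial_z$ and $\eta(\tau-r)\ge\eta(\tau)$. We may therefore differentiate under the integral. The function $S$ is smooth and has the parity of $G$. The functions $S,S_z,S_\tau,S_{\tau z}$, and $\eta^2S_{\tau\tau}$ are all $O((1+|z|)^3)$.

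Integrating $\frac d{dr}\mathcal O_r[G(\tau-r,\cdot)]$ over $r>0$ gives

$$S_\tau+\tfrac z2S_z-\tfrac12S_{zz}=-G.$$

This equation and its $z$-derivative give $S_{zz}=O((1+|z|)^4)$ and $S_{zzz}=O(\eta^{-1}(1+|z|)^5)$.

*Joining the half-lines.* Call the two solutions $S_{\rm e}$ and $S_{\rm o}$. For $z\ge0$ set

$$R(\tau,\pm\sigma_\pm z)=S_{\rm e}(\tau,z)\pm\omega_\mp S_{\rm o}(\tau,z).$$

By parity, the values agree at $x=0$, and both one-sided $x$-derivatives equal $\partial_zS_{\rm o}(\tau,0)/(\sigma_++\sigma_-)$. Finally, $G_{\rm e}\pm\omega_\mp G_{\rm o}=\tilde G_\pm-\bar U$ for $z\ge0$, which gives (14). □

### B.4 TWO COMPARISON FUNCTIONS

We add a term that absorbs errors in the tails and in the strip. Put

$$\kappa=\tfrac12+\tfrac\delta2,\qquad r=\sqrt{x^2+\eta^2},\qquad w(\tau,x)=(1+r)^{-4},\qquad W(x)=(1+|x|)^{-4}.$$

Then $w\asymp W$, $w_\tau\ge0$, and $w_x=-4(x/r)(1+r)^{-5}$. For $j+l\le3$ we have $|\partial_\tau^j\partial_x^lw|\le C\eta^{-2}(1+|x|)^{-4-l}$.

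For $i\in I$, let $\mathcal M_iw=w_\tau-\kappa w-\frac x2w_x-\frac{V_i}2w_{xx}$. Differentiating gives

$$\mathcal M_iw\ge w\Big[\frac{2x^2}{r(1+r)}-\kappa-\frac{10V_i}{(1+r)^2}\Big]+\frac{2V_i\eta^2}{r^3(1+r)^5}.$$

The bracket is bounded and tends to $2-\kappa>1$ as $|x|\to\infty$, uniformly in $\tau$. On the strip, the last term is at least $c/\eta$. So there is a constant $K$ with

$$\mathcal M_iw+K\rho\ge w+c\,\eta^{-1}\mathbf 1_*\qquad(i\in I).\tag{16}$$

Define centers $c_\pm(t)$ by $c_\pm(1)=0$ and $tc_\pm'(t)=\bar U(\log t)\mp Kt^{-\delta/2}$. Set

$$f_t^\pm(s)=\Psi(x)+t^{-1/2}\rho(x)R(\tau,x)\pm t^{-\kappa}w(\tau,x),\qquad x=x(t,s)=\frac{s-c_\pm(t)}{\sqrt t}.\tag{17}$$

Primes on $f$ denote $s$-derivatives. Note that $\rho'=-x\rho/\sigma^2$ is Lipschitz, including at zero. Hence $f_t^\pm$ has a locally Lipschitz derivative.

Put $E_n(x)=\rho(x)+n^{-\kappa}(1+|x|)^{-5}$. Splitting at $|x|=\log n$ gives, for fixed $j$ and large $n$,

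$$(1+|x|)^j\rho(x)\le C_j(\log n)^jE_n(x).\tag{18}$$

Call $s$ *active* for $f^+$ at step $n$ if $f^+_{n+1}(s)<1$. Call it active for $f^-$ if $f^-_{n+1}(s)>0$.

**Lemma 8.** *Let $n$ be large and $s$ active for $f=f^\pm$. Then*

$$\sqrt n\,f_n'\asymp E_n(x(n,\cdot)),\qquad|f_n''|\le Cn^{-1/2}(\log n)f_n'.$$

*These bounds hold on $(-\infty,s+L]$ for $f^+$, and on $[s-L,\infty)$ for $f^-$.*

*Proof.* We treat $f^+$. The same argument applies to $1-f^-(-s)$. We have

$$\sqrt nf_n'=\rho+n^{-1/2}(\rho R)_x+n^{-\kappa}w_x.$$

By (15) and (18), the middle term is $o(E_n)$ uniformly, and the sum is $O(E_n)$. For $x\le0$ we have $w_x\ge0$, with $w_x\ge c(1+|x|)^{-5}$ when $x\le-1$. This proves the lower bound for $x\le0$.

Put $x_1=x(n+1,s)$ and $x_2=x(n,s+L)=\sqrt{1+1/n}\,x_1+O(n^{-1/2})$. Since $|w_x|\le4(1+|x|)^{-5}$, the remaining lower bound follows once we show

$$(1+y)^5\rho(y)\ge8n^{-\kappa}\qquad(0\le y\le x_2).$$

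Fix a large constant $x_0$. If $x_2\le x_0$, this holds for large $n$. Otherwise $x_1>0$. Activity and the bound $1-\Psi(x_1)\le C\rho(x_1)$ then give

$$n^{-\kappa}(1+x_1)^{-4}\le C\rho(x_1)\big(1+n^{-1/2}(1+x_1)^4\big).$$

This forces $x_1\le\log n$. Consequently $\rho(x_2)/\rho(x_1)\to1$ and $(1+x_2)^4\rho(x_2)\ge cn^{-\kappa}$, with $c$ independent of $x_0$. The required inequality therefore holds at $y=x_2$ if $x_0$ is large. It also holds at $y=0$, and log-concavity of $(1+y)^5\rho(y)$ gives it in between.

Finally, $nf_n''=\rho'+n^{-1/2}(\rho R)_{xx}+n^{-\kappa}w_{xx}$. The first two terms are $O(E_n\log n)$ by (18). For $|x|\ge1$, $w_{xx}=O((1+|x|)^{-5})$. For $|x|\le1$, $n^{-\kappa}w_{xx}=O(n^{-\kappa}\eta^{-2})=O(\rho)$. Thus the third term is $O(E_n)$. □

### B.5 THE COMPARISON INEQUALITIES

**Lemma 9.** *For all large $n$ and all $s$ active for the respective function,*

$$\max_{i\in\{0,1\}}\mathcal T_if_n^+(s)\le f^+_{n+1}(s),\qquad\max_{i\in I}\mathcal T_i^\circ f_n^-(s)\ge f^-_{n+1}(s).$$

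*Proof.* Write $f=f^\pm$, $x=x(n,s)$, and $\tau=\log n$. For $f^-$, read $\mathcal T_i$ as $\mathcal T_i^\circ$. By Lemma 8, Lemma 6 applies with $\lambda=0$ and $\varepsilon=Cn^{-1/2}\log n$. In particular, only $i\in I$ need be considered.

*Step 1: the effect of the two controls.* We claim

$$\mathcal T_if_n(s)-\mathbb E_{p_i}f_n(s-Y_i)=\frac{\rho(x)}{n^{3/2}}\Big[\frac{V_ix^2}{2\sigma^4}-n\psi_i\Big(\frac x{\sigma^2\sqrt n}\Big)\Big]+O(n^{-5/3}W).\tag{19}$$

Suppose first that $\rho(x)\le n^{-1/4}W(x)$. Then $E_n\le2n^{-1/4}W$. By Lemma 6 with $\lambda=0$, the left side is $O(n^{-7/4}(\log n)^2W)$. By (9) and (18), so is the main term on the right.

Suppose instead that $\rho(x)>n^{-1/4}W(x)$. Then $|x|\le C\sqrt{\log n}$. On $[s-L,s+L]$, write $\sqrt nf_n'=\rho+\mathcal E$ as a function of $x(n,\cdot)$. The bounds on $R$ and $w$ give $|\mathcal E|+|\mathcal E_x|\le n^{-1/5}\rho(x)$ there. With $\lambda=x/(\sigma^2\sqrt n)$ and $|y|\le L$,

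$$\rho(x+y/\sqrt n)=\rho(x)\big(1-\lambda y+O(n^{-1}\log n)\big).$$

Hence Lemma 6 applies with this $\lambda$ and $\varepsilon=n^{-7/10}\log n$. Its error term is $O(n^{-17/10}(\log n)^2\rho)$. Replacing $f_n'(s)$ by $\rho(x)/\sqrt n$ in (10) costs no more. This proves (19).

*Step 2: Taylor expansion.* Differentiating (17) at $t=n$ gives

$$\begin{aligned}\partial_tf={}&\frac{\sigma^2\rho'}{2n}+n^{-3/2}\Big[-\rho\bar U+\rho R_\tau-\tfrac12\rho R-\tfrac x2(\rho R)_x\Big]\\&\pm n^{-1-\kappa}\Big[K\rho+w_\tau-\kappa w-\tfrac x2w_x\Big]+O(n^{-2}W).\end{aligned}$$

A change of at most $1$ in $t$, or at most $L$ in $s$, moves $x$ by $O(n^{-1/2}+|x|/n)$. This changes $W$ by a bounded factor. Outside the strip, it does not change the sign of $x$. Moreover $|\partial_t^jx|\le C(1+|x|)t^{-j}$ for $j=1,2$.

Outside the strip, (15) and the bounds on $w$ therefore give

$$\begin{aligned}f_{n+1}(s)-f_n(s)&=\partial_tf+O(n^{-2}\eta^{-2}W),\\ \mathbb E_{p_i}f_n(s-Y_i)-f_n(s)&=\tfrac{V_i}2f_n''(s)-\tfrac{T_i}6n^{-3/2}\rho''(x)+O(n^{-2}\eta^{-2}W).\end{aligned}$$

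In the second line we expand $\Psi$ to third order and the other two summands of (17) to second order.

Inside the strip, both formulas hold with an additional error $O(n^{-3/2})$, using one-sided derivatives at zero. Indeed, $\Psi$ has a Lipschitz second derivative and $w$ is smooth. The remaining summand $t^{-1/2}\rho R$ is $C^1$, and both its $t$-derivative and its second $s$-derivative are $O(n^{-3/2})$.

On each half-line, $\rho''=\rho(x^2-\sigma^2)/\sigma^4$ and

$$\rho R_\tau-\tfrac12\rho R-\tfrac x2(\rho R)_x-\tfrac{\sigma^2}2(\rho R)_{xx}=\rho\Big[R_\tau+\tfrac x2R_x-\tfrac{\sigma^2}2R_{xx}\Big].$$

Combining these expansions with (14) and (19) yields

$$f_{n+1}(s)-\mathcal T_if_n(s)=Q_i\pm n^{-1-\kappa}(\mathcal M_iw+K\rho)+O(\epsilon_n),\tag{20}$$

where $\epsilon_n=n^{-3/2}(\eta W+\mathbf 1_*)$ and

$$Q_i=\frac{\sigma^2-V_i}{2n}\Big[\rho'+n^{-1/2}(\rho R)_{xx}\Big]+n^{-3/2}\rho\,(U_i-U).$$

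*Step 3: signs.* By (16) and $\eta^{-1}\ge n^\delta$,

$$n^{-1-\kappa}(\mathcal M_iw+K\rho)\ge c\,n^{\delta/2}\epsilon_n.$$

For large $n$, this dominates any error of order $\epsilon_n$.

If $i\in I(x)$, then $Q_i\ge0$, with equality for an index minimizing $U_i$ over $I(x)$. That index proves the inequality for $f^-$.

For $f^+$ we must also consider $i\in I\setminus I(x)$. By the definition of $\sigma_\pm$, we have $(\sigma^2-V_i)\rho'\ge c|x|\rho$. Thus

$$Q_i\ge\rho(x)\big[cn^{-1}|x|-Cn^{-3/2}(1+|x|)^6\big].$$

This is nonnegative for $\sigma_-\eta<|x|\le\log n$. It is at least $-Cn^{-3/2}$ on the strip, and at least $-Cn^{-2}W$ for $|x|>\log n$. Hence $Q_i\ge-C\epsilon_n$ everywhere, and (20) proves the inequality for $f^+$. □

### B.6 FROM COMPARISON FUNCTIONS TO PLACEMENTS

For large $n$ we have $n^{-1/2}\rho|R|\le\min(\Psi,1-\Psi)+n^{-\kappa}w$. For $|x|\le\log n$, this follows from $\min(\Psi,1-\Psi)\ge c\rho/(1+|x|)$. For larger $|x|$, the term $n^{-\kappa}w$ suffices. Hence $f_n^+\ge0$ and $f_n^-\le1$.

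Fix $n_0$ so that these bounds and Lemma 9 hold for all $n\ge n_0$. Since $w$ has polynomial tails, there is $s_0$ such that $f^+_{n_0}(s)\ge1$ for $s\ge s_0$, and $f^-_{n_0}(s)\le0$ for $s\le-s_0$.

**Lower bound on the budget.** We claim that for $n\ge n_0$, a depth-$n$ placement with selected gates in fewer than $e^{(n-n_0)h+s-s_0}$ copies has gain at most $f_n^+(s)$. Any number of routers may be selected.

At $n=n_0$, either $s\le s_0$ and the gain is zero, or $f_{n_0}^+(s)\ge1$. At depth $n+1$ we may assume that $s$ is active, since gains never exceed one. The bound on the number of copies is strict. So there is a full-support $\pi$ such that subtree $a$ touches fewer than $\pi_ae^{(n+1-n_0)h+s-s_0}$ copies. By induction, its gain is at most $f_n^+(s+h+\log\pi_a)$. Equation (1) and Lemma 9 complete the step.

**Upper bound on the budget.** Give the root a label $s$. Call a node with $n$ remaining decisions and label $s'$ *live* if $f_n^-(s')>0$. Build a placement from the root down:

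- At a node that is not live, select nothing in its subtree.
- At a live node with $n=n_0$, select every gate below it.
- At a live node with $n>n_0$, take $i\in I$ and $\pi\in\Pi_i$ attaining the second inequality of Lemma 9 at step $n-1$. Select the router if $i=1$. Give child $a$ the label $s'+h+\log\pi_a$.

By induction and (1), the gain is at least $f_m^-(s)$.

To bound the cost, give each labeled node the weight $e^{(n-n_0)h+s'+s_0}$. The children's weights sum to the parent's, and each is at most $\varrho$ times the parent's. A live node with $n>n_0$ has a live child, and a live node with $n=n_0$ has weight above one. So every live node has weight above one.

Let $\Omega$ be the root's weight. Labeled nodes with weights in $[\varrho^{-j},\varrho^{-j-1})$ form an antichain, so there are at most $\Omega\varrho^j$ of them. Summing over $j\ge0$ gives at most $\Omega/(1-\varrho)$ live nodes. Each costs at most $kd^{n_0}$. The total cost, including routers, is therefore at most $Cke^{mh+s}$.

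**Inversion.** By (13) and Lemma 7, both centers satisfy $c_\pm(m)=\Lambda(m)-\frac12\log m+O(1)$. Put $x_\beta=\Psi^{-1}(\beta)$. For fixed $y$ and all sufficiently large $m$, (17) gives

$$\Big|\sqrt m\,\big[f_m^\pm(c_\pm(m)+\sqrt m\,x_\beta+y)-\beta\big]-\rho(x_\beta)y\Big|\le C,$$

with $C$ independent of $y$. A large negative $y$ makes $f_m^+<\beta$, and a large positive $y$ makes $f_m^->\beta$. The two budget bounds now give (5). □

## C PROOFS OF THE COROLLARIES AND ENVELOPE FORMULAS

### C.1 DISTINCT ENTROPIES

Under the hypotheses of Corollary 3, $X$ has the law of $\sqrt VZ$, and $\Psi^{-1}=\sqrt V\Phi^{-1}$. The third-moment term in (6) has mean zero. For $z\ne0$, substituting $\lambda=|z|/\sqrt{Vt}$ gives

$$\int_1^m\psi\Big(\frac z{\sqrt{Vt}}\Big)dt=\frac{2z^2}V\int_{|z|/\sqrt{Vm}}^{|z|/\sqrt V}\frac{\psi(\lambda\operatorname{sgn}z)}{\lambda^3}\,d\lambda.$$

By (9), changing the limits to $m^{-1/2}$ and $1$ costs $O(z^2|\log(|z|/\sqrt V)|)$, which has finite Gaussian mean. Since $\mathbb E[2Z^2\mathbf 1_{\{Z>0\}}]=1$, we obtain $\Lambda=\Lambda_*+O(1)$.

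By Theorem 1, the greedy prediction is the budget for $P_0=P_1=\{p\}$. For that pair $\psi=0$, which gives the stated ratio. □

### C.2 THE VALUE OF ROUTER SUPERVISION

The budget $B_m^0$ equals the budget for the pair $(P_0,P_0)$, since selecting a router then changes nothing. Apply Theorem 2 to this pair and to $(P_0,P_1)$. This gives the first row, the last row, and the polynomial bound in the second row.

If $P_1=\{p_0\}$, then $\psi_1=0\le\psi_0$ and $T_0=T_1$, so (6) vanishes. The ratio is then $\Theta(e^{\Lambda_*})$, with $\Lambda_*$ computed for $P_0$. Proposition 5(c) supplies arbitrarily large powers.

In the third row, $\sigma_+<\sigma_-$. By (4),

$$\Psi(x)=\frac{2\sigma_-}{\sigma_++\sigma_-}\Phi(x/\sigma_-)\quad(x\le0),\qquad1-\Psi(x)=\frac{2\sigma_+}{\sigma_++\sigma_-}\Phi(-x/\sigma_+)\quad(x\ge0).$$

Thus $\Psi(x)$ strictly exceeds both $\Phi(x/\sigma_+)$ and $\Phi(x/\sigma_-)$ for every $x$. Hence $\Psi^{-1}(\beta)<\sqrt{V_0}\,\Phi^{-1}(\beta)$, which proves that row. □

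### C.3 ENVELOPE GEOMETRY

Write $q=p(1+\xi)$. Then $D(q\|p)=\frac12\|\xi\|^2+O(\|\xi\|^3)$ and $\mathbb E_qY^2-V=\langle\xi,Y^2\rangle$. By (8) and (9), a maximizer in (3) has $\|\xi\|=O(|\lambda|)$ and $\langle\xi,Y\rangle=O(\lambda^2)$. If $\psi(\pm\lambda)=a_\pm\lambda^2+O(\lambda^3)$ as $\lambda\downarrow0$, then (7) gives $\Lambda_*=\gamma\log m+O(1)$ with $\gamma=(a_++a_-)/(2V)$.

The identity in (8) holds for any full-support $p$ and its own $Y=-\log p-H(p)$. So $p\in P$ is the entropy maximizer whenever $\mathbb E_qY\le0$ throughout $P$.

**(a) KL balls.** Continuity gives $\vartheta\in(0,1)$ with $D(p\|b)=r$ for $p\propto b^\vartheta$. Since $\log(p/b)=r+(1/\vartheta-1)Y$,

$$D(q\|b)-r=D(q\|p)+(1/\vartheta-1)\mathbb E_qY.$$

Hence $q\in P$ exactly when $-\mathbb E_qY\ge\frac\vartheta{1-\vartheta}D(q\|p)$. This identifies $p$ as the maximizer. It also gives $J(q)\ge D(q\|p)/(1-\vartheta)$, with equality when $D(q\|b)=r$.

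Let $Y_\perp=Y^2-V-(T/V)Y$, the part of $Y^2$ orthogonal to $1$ and $Y$. At a maximizer in (3),

$$\psi(\lambda)\le\frac\lambda2\langle\xi,Y_\perp\rangle-\frac{\|\xi\|^2}{2(1-\vartheta)}+O(|\lambda|^3)\le\frac{1-\vartheta}8\|Y_\perp\|^2\lambda^2+O(|\lambda|^3).$$

For the reverse bound, take $\xi=\frac12(1-\vartheta)\lambda Y_\perp-tY$, where $tV=\frac\vartheta{1-\vartheta}D(q\|p)$. The implicit function theorem gives a solution $t=O(\lambda^2)$. This $q$ has $D(q\|b)=r$ and attains the bound up to $O(|\lambda|^3)$.

Finally, $\|Y_\perp\|^2=\mathbb E_pY^4-V^2-T^2/V$. It vanishes exactly when $Y$ satisfies a monic quadratic equation, that is, when $b$ takes at most two values.

**(b) Polytopes.** Let $\mathcal F=\{q\in P:\mathbb E_qY=0\}$. Vertices outside $\mathcal F$ have $\mathbb E_qY\le-c$. They therefore carry total weight $O(\lambda^2)$ in any convex decomposition of $q_\lambda$. So $q_\lambda$ is within $O(\lambda^2)$ of some $p(1+\xi)\in\mathcal F$. Using $J\ge D(\cdot\|p)$,

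$$\psi(\lambda)\le\max_{\xi\in\mathcal C}\Big\{\frac\lambda2\langle\xi,Y^2\rangle-\frac12\|\xi\|^2\Big\}+O(|\lambda|^3)=\frac{\lambda^2}8\big\|\mathrm{proj}_{\mathcal C}(\operatorname{sgn}(\lambda)Y^2)\big\|^2+O(|\lambda|^3).$$

For small $\lambda$, the choice $\xi=\mathrm{proj}_{\mathcal C}(\lambda Y^2/2)$ gives a point of $\mathcal F$. It attains the bound up to $O(|\lambda|^3)$.

**(c) Logit boxes.** Divide the actions into groups of sizes $1$, $N$, and $N^2$. Let $p$ spread mass $1/3$ uniformly over each group. Then $Y$ takes the values $-\log N$, $0$, and $\log N$, each with probability $1/3$.

Choose $\alpha=\log p-r\operatorname{sgn}Y$. The envelope consists of the laws $q\propto p\mu$, where $\mu=\exp(y-r\operatorname{sgn}Y)$ ranges over a box. It is therefore a polytope, and it contains $p$. We have $\mu\le1$ where $Y>0$, and $\mu\ge1$ where $Y<0$. Thus $\mathbb E_qY\le0$, with equality exactly when $\mu=1$ on $\{Y\ne0\}$.

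On the middle group, $\mu$ varies freely near one. Hence $\mathcal C$ is the space of mean-zero functions that are constant on $\{Y\ne0\}$. It contains $Y^2-V$, so (b) gives

$$\gamma=\frac{\operatorname{Var}_p(Y^2)}{8V}=\frac{\frac29(\log N)^4}{\frac{16}3(\log N)^2}=\frac{(\log N)^2}{24}.$$

**(d) A correction that is not a power.** Let $p$ have three distinct positive entries. Then $y_1=\mathbb E_qY$ and $y_2=(\mathbb E_qY^2-V)/2$ are affine coordinates on the simplex, centered at $p$. Set

$$P=\Big\{q:\ |y_2|\le\tfrac1{10},\ \ y_1\le-y_2^2\log(1/|y_2|)\Big\},$$

where the last expression is zero at $y_2=0$. The function $y^2\log(1/|y|)$ is convex on $[-\frac1{10},\frac1{10}]$. So $P$ is an envelope, and its entropy maximizer is $p$.

Put $l=\log(1/|\lambda|)$. A maximizer in (3) has $|y_2|\le C|\lambda|$, and hence $J\ge y_2^2(l-C)$. This gives $\psi(\lambda)\le\lambda^2/(4(l-C))$ for small $\lambda$. The boundary point with $y_2=\lambda/(2l)$ and $y_1=-y_2^2\log(1/|y_2|)$ gives

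$$\psi(\lambda)\ge\frac{\lambda^2}{2l}-\frac{\lambda^2}{4l^2}\big(l+\log(2l)+C\big).$$

Thus $\psi(\lambda)/\lambda^2=1/(4l)+O(l^{-2}\log l)$. Substituting in (7) yields $\Lambda_*(m)=\frac1{2V}\log\log m+O(1)$. □
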